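# A short convergence proof for the semi-blind regularization algorithm SeB-A with a large penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** SeB-A is the ADMM scheme of Buccini, Donatelli and Ramlau for semi-blind inverse problems. Their main theorem concerns the unconstrained finite-dimensional model with a bilinear operator. It states that bounded iterates converge to a stationary point when the penalty parameter is large. We prove it from a single estimate, which shows that SeB-A is a perturbed proximal point method for the original functional. The only nonelementary tool is the Łojasiewicz inequality. We also show that, for a fixed starting point and a sufficiently large penalty, boundedness need not be assumed.

**Outline.** Section 1 describes the problem and earlier work. Section 2 contains the algorithm and the proof. Section 3 gives two examples concerning the hypotheses, and Section 4 concludes.

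## 1. Introduction

### 1.1 The problem at hand

In a semi-blind inverse problem one has to solve $B(k,f)=g$, where

- $f$ is the unknown object, for instance an image;
- $g$ is the datum, known only through a noisy version $g_\delta$;
- $k$ determines the operator, and is known only through a noisy version $k_\epsilon$.

Buccini, Donatelli and Ramlau [1] recover $k,f\in\mathbb R^N$ together from the functional

$$J(k,f)=H(k,f)+R_k(k)+R_f(f),$$

$$H(k,f)=\|B(k,f)-g_\delta\|^2+\gamma\|k-k_\epsilon\|^2+\alpha^{\rm E}\|f\|^2,\qquad R_k=\beta\|\cdot\|_{TV},\qquad R_f=\alpha^{\rm TV}\|\cdot\|_{TV}.$$

All weights are positive, and $\|u\|_{TV}=\sum_i\|D_iu\|$ with difference matrices $D_i$. Their algorithm SeB-A introduces copies $\hat k,\hat f$ of the unknowns, multipliers $\mu,\xi$, and a penalty $\omega>0$. Its convergence is analyzed in [1] without constraints, and we work in the same setting. Statements attributed to [1] are those of the talk; we have not consulted the text of the journal version.

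### 1.2 Inspiring work

Write $\Delta u^j=u^j-u^{j-1}$. The analysis in [1] follows Hong, Luo and Razaviyayn [2]. It starts from a lemma asserting that, for some constant $C$,

$$\|\Delta\xi^j\|\le C\|\Delta f^j\|,\qquad \|\Delta\mu^j\|\le C\|\Delta\hat k^j\|. \tag{1}$$

It then shows that the augmented Lagrangian decreases and is bounded below, provided that

$$C^2/\omega-\rho/2<0, \tag{2}$$

where $\rho$ is a common strong convexity modulus of the subproblems.

This route has two difficulties. First, (1) can fail, because $\mu^j$ is a subgradient of a nonsmooth function (Example 1). Second, descent gives only square-summable steps, which do not imply that the whole sequence converges.

The proof below needs neither (1) nor any estimate on the augmented Lagrangian. We eliminate the multipliers and compare all gradients with the gradient at one point. The resulting estimate, Lemma 1, gives both a descent inequality and a subgradient bound for $J$ itself.

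Our condition on the penalty is $\omega>30L$, where $L$ is a Lipschitz constant of $\nabla H$ on a set determined by the bound on the iterates. It follows from (2) with the explicit constant $C=22L$. Remark 6 covers any other $C$ for which (1) and (2) hold along the run, so no case of the original statement is lost.

Several ideas come from earlier work.

- França, Robinson and Vidal [3] view ADMM as a discretized gradient flow. Themelis and Patrinos [4] relate it to forward–backward steps.
- Absorbing errors from finitely many past steps is standard for inertial methods; see Liang, Fadili and Peyré [5].
- Lemma 3 is a form of Łojasiewicz's finite-length argument, for which see Attouch, Bolte and Svaiter [6]. We claim no novelty for it.

The closest recent result we know is due to Lin, Yang, Chen and Ma [7]. Under a subtransversality condition, they prove boundedness for fixed-penalty ADMM with a nonsmooth second block. They then obtain convergence from the Kurdyka–Łojasiewicz property of the original objective. Their proof controls the cumulative dual ascent, and their schemes keep the smooth term in one block. SeB-A is not of that form, since $H$ couples its two blocks.

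## 2. Minimization algorithm

### 2.1 Formulation

For $p=(k,f,\hat k,\hat f,\xi,\mu)$ the augmented Lagrangian is

$$\mathcal L(p)=H(k,f)+R_k(\hat k)+R_f(\hat f)+\frac\omega2\|\hat f-f\|^2-\langle\xi,\hat f-f\rangle+\frac\omega2\|\hat k-k\|^2-\langle\mu,\hat k-k\rangle .$$

**Assumption A.** *$B$ is bilinear.*

Then $H$ is a polynomial that is convex in each of $k$ and $f$. The other structural assumptions of [1] follow from this one. In particular, all the subproblems below are strongly convex with modulus $\omega$. No larger common modulus exists, since those for $\hat k$ and $\hat f$ have curvature exactly $\omega$ along constant vectors. Thus $\rho\le\omega$ in (2).

**Algorithm (SeB-A).** Given $p^0$, for $j=1,2,\dots$, always using the latest values of the other variables:

1. minimize $\mathcal L$ over $(\hat f,k)$ to obtain $(\hat f^j,k^j)$;
2. minimize $\mathcal L$ over $(\hat k,f)$ to obtain $(\hat k^j,f^j)$;
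3. set $\xi^j=\xi^{j-1}-\omega(\hat f^j-f^j)$ and $\mu^j=\mu^{j-1}-\omega(\hat k^j-k^j)$.

Each minimization separates into two subproblems. Inserting step 3 into their optimality conditions shows that the iterates are characterized by the following relations, for $j\ge1$:

$$\omega(k^j-\hat k^j)=\Delta\mu^j,\qquad \omega(f^j-\hat f^j)=\Delta\xi^j, \tag{3}$$

$$\mu^j+\omega\Delta\hat k^j=-\nabla_kH(k^j,f^{j-1}),\qquad \xi^j=-\nabla_fH(k^j,f^j), \tag{4}$$

$$\mu^j\in\partial R_k(\hat k^j),\qquad \xi^{j-1}+\omega(f^{j-1}-\hat f^j)\in\partial R_f(\hat f^j). \tag{5}$$

Here $\partial$ is the limiting subdifferential. For a smooth function plus a convex one, it is the gradient plus the convex subdifferential.

A point $p$ is *stationary* if $0\in\partial\mathcal L(p)$, that is,

$$k=\hat k,\quad f=\hat f,\quad \mu=-\nabla_kH(k,f)\in\partial R_k(k),\quad \xi=-\nabla_fH(k,f)\in\partial R_f(f).$$

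In that case $0\in\partial J(k,f)$. The set of stationary points is denoted by $Z^*$.

**Assumption B.** *There is $M>0$ with $\|k^j\|,\|f^j\|\le M$ for all $j$. Moreover $\omega>30L$, where $L$ is a Lipschitz constant of $\nabla H$ on $X_M=\{(k,f):\|k\|,\|f\|\le2M\}$.*

### 2.2 Theoretical analysis

For $j\ge1$ put

$$a^j=\frac1\omega\nabla_kH(k^j,f^{j-1}),\qquad b^j=\frac1\omega\nabla_fH(k^j,f^j).$$

By (4), $\mu^j=-\omega(a^j+\Delta\hat k^j)$ and $\xi^j=-\omega b^j$. For $j\ge2$, (3) therefore becomes

$$k^j-\hat k^j=-\Delta a^j-\Delta\hat k^j+\Delta\hat k^{j-1},\qquad f^j-\hat f^j=-\Delta b^j. \tag{6}$$

We follow the sequences

$$x^j=(\hat k^j,\hat f^{j+1}),\qquad z^j=(\hat k^j,\hat f^{j+1},a^j,b^j),$$

and for $j\ge 4$ we measure the last three steps by

$$\sigma_j^2=\|\Delta z^j\|^2+\|\Delta z^{j-1}\|^2+\|\Delta z^{j-2}\|^2 .$$

The first lemma says that $z^j$ is nearly a proximal point sequence, with step $1/\omega$, for $J$ regarded as a function of $z$ that does not depend on $a$ and $b$.

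**Lemma 1.** *Let $\nabla H$ be $L$-Lipschitz on a convex set that contains $x^j$, $(k^j,f^{j-1})$ and $(k^j,f^j)$ for all $j\ge j_0\ge1$. Then for every $j\ge j_0+3$ there is $q^j\in\partial J(x^j)$ with*

$$\big\|\omega\Delta z^j+(q^j,0,0)\big\|\le9L\sigma_j. \tag{7}$$

*Proof.* By (6),

$$\begin{aligned}
k^j-\hat k^j&=-\Delta a^j-\Delta\hat k^j+\Delta\hat k^{j-1},\\
k^{j-1}-\hat k^j&=-\Delta a^{j-1}-\Delta\hat k^j-\Delta\hat k^{j-1}+\Delta\hat k^{j-2},\\
f^{j-i}-\hat f^{j+1}&=-\Delta b^{j-i}-\textstyle\sum_{l=0}^{i}\Delta\hat f^{j+1-l}\qquad(i=0,1,2).
\end{aligned}$$

Each right-hand side is a signed sum of at most four distinct blocks of $(\Delta z^j,\Delta z^{j-1},\Delta z^{j-2})$. The blocks used for $k$ differ from those used for $f$. By Cauchy–Schwarz, the four points at which $a^j,a^{j-1},b^j,b^{j-1}$ are evaluated lie within $2\sigma_j$ of $x^j$. Hence, for $i\in\{j-1,j\}$,

$$\|\omega a^i-\nabla_kH(x^j)\|\le2L\sigma_j,\qquad\|\omega b^i-\nabla_fH(x^j)\|\le2L\sigma_j .$$

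Take the first inclusion of (5) at index $j$ and the second at index $j+1$. With (4) and (6), they give

$$q^j:=\nabla H(x^j)-\omega(a^j,\;b^j+\Delta b^j)-\omega\Delta x^j\in\partial J(x^j).$$

The vector in (7) is then

$$\big(\nabla_kH(x^j)-\omega a^j,\ \ \nabla_fH(x^j)-\omega b^j-\omega\Delta b^j,\ \ \omega\Delta a^j,\ \ \omega\Delta b^j\big).$$

Its blocks have norms at most $2$, $6$, $4$ and $4$ times $L\sigma_j$, and $2^2+6^2+4^2+4^2<9^2$. ∎

**Proposition 2.** *Under the hypothesis of Lemma 1, for $m>n\ge j_0+3$ we have $\|q^n\|\le(\omega+9L)\sigma_n$ and*

$$J(x^m)+\Big(\frac\omega3-10L\Big)\sum_{j=n+1}^m\sigma_j^2\le J(x^n)+\omega\sigma_n^2. \tag{8}$$

*Proof.* The first bound is immediate from (7). Convexity of $R_k,R_f$, Lipschitz continuity of $\nabla H$, and (7) give

$$J(x^j)-J(x^{j-1})\le\langle q^j,\Delta x^j\rangle+\frac L2\|\Delta x^j\|^2\le-\omega\|\Delta z^j\|^2+10L\sigma_j^2 .$$

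Sum over $n<j\le m$ and use $\sum\sigma_j^2\le3\sum\|\Delta z^j\|^2+2\sigma_n^2$. ∎

To pass from cluster points to the whole sequence, we use the following inequality of Bolte, Daniilidis and Lewis [8, Theorem 3.1].

> **Łojasiewicz inequality.** Let $F:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be semialgebraic, with closed domain, and continuous on its domain. If $0\in\partial F(\bar x)$, there are $\theta\in(0,1)$ and $K_0>0$ such that $|F(x)-F(\bar x)|^\theta\le K_0\|q\|$ for all $x$ near $\bar x$ and all $q\in\partial F(x)$.

**Lemma 3.** *Let $F$ be as above, let $(x^j)$ be bounded, and let $q^j\in\partial F(x^j)$ and $\sigma_j\ge0$. Suppose that for some $c,K>0$, all large $n$ and all $m>n$,*

$$\|q^n\|\le K\sigma_n,\qquad F(x^m)+c\sum_{j=n+1}^m\sigma_j^2\le F(x^n)+K\sigma_n^2 .$$

*Then $\sum_j\sigma_j<\infty$.*

*Proof.* The values $F(x^j)$ are bounded, so $T_n=\sum_{j\ge n}\sigma_j^2$ is finite and $q^j\to0$. Taking $\limsup_m$ and then $\liminf_n$ shows that $F(x^j)$ has a limit $F_*$. Every cluster point of $(x^j)$ is therefore a critical point of $F$ with value $F_*$.

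Cover the compact set of cluster points by finitely many neighborhoods on which the Łojasiewicz inequality holds. Since $F(x^n)\to F_*$, we may increase the exponents to a common $\theta\in[\frac12,1)$. Thus $|F(x^n)-F_*|=O(\sigma_n^{1/\theta})$. Letting $m\to\infty$ in the hypothesis gives

$$T_n\le\sigma_n^2+c^{-1}\big(F(x^n)-F_*+K\sigma_n^2\big)=O(\sigma_n^{1/\theta}).$$

So $T_n^\theta\le K_1\sigma_n$ for some $K_1$ and all large $n$. For such $n$, whenever $\sigma_n>0$,

$$\sigma_n=\frac{T_n-T_{n+1}}{\sigma_n}\le K_1\frac{T_n-T_{n+1}}{T_n^\theta}\le K_1\int_{T_{n+1}}^{T_n}t^{-\theta}\,dt .$$

These integrals have a finite sum because $\theta<1$. ∎

We can now prove the main theorem of [1].

**Theorem 4.** *Under Assumptions A and B, the iterates $p^j$ of SeB-A converge to a point $p_*$. Moreover:*

*(a) $p_*$ is stationary;*

*(b) $\operatorname{dist}(p^j,Z^*)\to0$.*

*Proof.* We first check the hypothesis of Lemma 1. For $j\ge2$, Assumption B gives

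$$\|\Delta a^j\|,\ \|\Delta b^j\|\le2\sqrt2\,ML/\omega\le M/10 .$$

By (6), $\hat f^j=f^j+\Delta b^j$ and $2\hat k^j=\hat k^{j-1}+k^{j+1}+\Delta a^{j+1}$. Hence $\|\hat f^j\|\le1.1M$ and $\limsup\|\hat k^j\|\le1.1M$. So $x^j\in X_M$ for large $j$, and $(p^j)$ is bounded by (4).

Since $J\ge0$ and $\omega>30L$, (8) shows that $\sigma_j\to0$. By (6), the differences $k^j-\hat k^j$, $f^j-\hat f^j$ and $\Delta f^j$ also tend to zero. The graphs of $\partial R_k$ and $\partial R_f$ are closed, so passing to the limit in (4) and (5) shows that every cluster point of $(p^j)$ is stationary. This proves (b).

Finally, $J$ is continuous and semialgebraic. Proposition 2 and Lemma 3 give $\sum_j\|\Delta z^j\|<\infty$, so $z^j$ converges. By (4) and (6), $p^j$ converges too. Its limit is a cluster point, which proves (a). ∎

### 2.3 Theoretical analysis (continued): the assumptions

Nothing in this subsection is needed for Theorem 4.

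**Remark 5 (constraints).** In [1], part (b) carries the extra hypothesis that the constraint set $\Omega_k\times\Omega_f$ is convex and compact. For the iteration above it is unnecessary.

One may also impose nonempty closed convex sets, as in [2], by adding their indicator functions to $R_k$ and $R_f$. Under Assumptions A and B, the proof of (b) is unchanged. All of Theorem 4 holds if the sets are also semialgebraic, as the nonnegativity and flux constraints of [1] are. The variant with further copies $\tilde k,\tilde f$ is set aside in the convergence analysis of [1], and we make no claim about it.

**Remark 6 (the constant $C$).** Since $\rho\le\omega$, condition (2) implies $\omega>\sqrt2\,C$. For $C=22L$ this gives $\omega>30L$.

Suppose instead that $k^j,f^j$ are bounded and that (1) and (2) hold along the run for some other $C$. The conclusions of Theorem 4 then follow from Lemma 3 and the descent argument of [1, 2], which we include for completeness.

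The sequence $(p^j)$ is bounded, by (3)–(5) and the boundedness of the subgradients of $R_k$. Let $d_j$ be the norm of the increment of $(k,f,\hat k,\hat f)$. The minimizations lower $\mathcal L$ by at least $\frac\omega2d_j^2$, and step 3 raises it by $(\|\Delta\xi^j\|^2+\|\Delta\mu^j\|^2)/\omega$. By (1),

$$\mathcal L(p^{j-1})-\mathcal L(p^j)\ge\Big(\frac\omega2-\frac{C^2}\omega\Big)d_j^2\ge\Big(\frac\omega2-\frac{C^2}\omega\Big)\frac{\|\Delta p^j\|^2}{1+C^2}.$$

By (3)–(5), $\partial\mathcal L(p^j)$ contains the vector

$$\Big(\nabla_kH(k^j,f^j)-\nabla_kH(k^j,f^{j-1})-\omega\Delta\hat k^j+\Delta\mu^j,\ \ \Delta\xi^j,\ -\Delta\mu^j,\ -\Delta\xi^j-\omega\Delta f^j,\ \ \tfrac{\Delta\xi^j}\omega,\ \ \tfrac{\Delta\mu^j}\omega\Big),$$

whose norm is $O(\|\Delta p^j\|)$. Lemma 3 with $F=\mathcal L$ and $\sigma_j=\|\Delta p^j\|$ shows that $p^j$ converges. The limit is stationary by (3)–(5).

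Assumption B compares $\omega$ with a bound on iterates that themselves depend on $\omega$. The next result shows that it can always be met. It also removes the boundedness assumption, which [1] lists as future work.

**Corollary 7.** *Let Assumption A hold and fix $p^0$. There is $\omega_0$ such that, for every $\omega\ge\omega_0$, Assumption B holds and SeB-A converges to a stationary point.*

*Proof.* Let $J_0=J(\hat k^0,f^0)$. Choose a smooth nondecreasing function $\varphi$ with $\varphi(t)=t$ for $t\le J_0+1$ and $\varphi$ constant for $t\ge J_0+2$. Since $H$ is coercive, $\tilde H=\varphi\circ H$ has a compactly supported gradient. This gradient is bounded and has a global Lipschitz constant $\tilde L$.

Run the algorithm with $\tilde H$ in place of $H$, for $\omega>30\tilde L$. The subproblems remain strongly convex and (3)–(5) hold. Lemma 1 and Proposition 2 use only these relations and Lipschitz continuity of the gradient. They therefore apply, with $j_0=1$, to $\tilde J=\tilde H+R_k+R_f$.

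In what follows, $O(\cdot)$ is uniform in $j$ and $\omega$. The subgradients of $R_k$ and $R_f$ are bounded, so (4) and (5) give $\xi^j,\mu^j=O(1)$. By (3)–(5), consecutive terms of each of the sequences

$$\hat k^0,k^1,\hat k^1,k^2,\dots\qquad\text{and}\qquad f^0,\hat f^1,f^1,\hat f^2,\dots$$

differ by $O(1/\omega)$. Also $a^j,b^j=O(1/\omega)$. Hence $\sigma_4=O(1/\omega)$, and $\tilde J(x^j)=J_0+O(1/\omega)$ for $j\le4$. Now (8) with $n=4$ gives

$$\tilde H(x^j)\le\tilde J(x^j)\le J_0+O(1/\omega)\qquad(j\ge1).$$

The points $(k^j,f^{j-1})$ and $(k^j,f^j)$ lie within $O(1/\omega)$ of $x^j$. For large $\omega$ they therefore belong to the open set $\{\tilde H<J_0+1\}=\{H<J_0+1\}$, on which $\tilde H=H$. So the sequence satisfies (3)–(5) for $H$, and it is the SeB-A sequence.

This open set is bounded and independent of $\omega$. It yields a bound $M$, and hence a constant $L$, independent of $\omega$. Enlarge $\omega_0$ beyond $30L$ and apply Theorem 4. ∎

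## 3. Examples

Both examples are checked by substitution into (3)–(5).

**Example 1 (the bound (1) can fail for every $\omega$).** Take any bilinear $B$, $g_\delta=0$, $p^0=0$, and $k_\epsilon\ne0$ with $2\gamma k_\epsilon\in\partial R_k(0)$. With $t=2\gamma/(2\gamma+\omega)$, the iterates are

$$f^j=\hat f^j=\xi^j=\hat k^j=0,\qquad k^j=t^jk_\epsilon,\qquad\mu^j=2\gamma(1-t^j)k_\epsilon .$$

They are bounded independently of $\omega$, so Theorem 4 applies for large $\omega$. Yet $\Delta\hat k^j=0$ and $\Delta\mu^j\ne0$ for all $j\ge1$.

**Example 2 (a lower bound on $\omega$ is needed).** Let $N=3$ and identify the plane $V$ of zero-mean vectors isometrically with $\mathbb C$. Let $B(k,f)\in V$ be the complex product of the projections of $k$ and $f$ onto $V$. Take

$$g_\delta=2\sqrt3,\qquad k_\epsilon=0,\qquad\gamma=\alpha^{\rm E}=1,\qquad\omega=4 .$$

Choose $\alpha^{\rm TV}$ and $\beta$ so large that $\partial R_f(0)$ and $\partial R_k(0)$ contain the disc of radius $8$ in $V$. With $w=e^{i\pi/6}$, set

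$$f^j=w^{2j},\qquad k^j=w^{1-2j},\qquad\hat f^j=\hat k^j=0,\qquad\xi^j=4f^{j-1},\qquad\mu^j=4k^{j-1}.$$

For $k,f\in V$ of modulus one, $\nabla_fH=4f-4\sqrt3\,\bar k$ and $\nabla_kH=4k-4\sqrt3\,\bar f$. Thus (4) follows from $w+\bar w=\sqrt3$, and (3) follows from $w^2-w^4=1$. The inclusions (5) hold by the choice of the weights.

This run is bounded and its subproblems are strongly convex, but it has period six. Boundedness and strong convexity alone therefore do not give convergence.

## 4. Conclusions & future work

For the unconstrained discrete model with bilinear $B$:

- bounded SeB-A iterates converge to a stationary point when $\omega>30L$;
- the proof rests on the one estimate (7), and only convergence of the whole sequence needs the Łojasiewicz inequality;
- from any fixed starting point, boundedness is automatic once $\omega$ is large enough.

We have not addressed:

- the best constant in place of $30$;
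- the variant with separate copies for the constraints;
- the variant CSeB-A of [1], which splits off the discrete gradients.
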